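# Bayesian Penalty Unmixing: The Case of a Sorted Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** A non-separable penalty can be made by mixing independent priors over a shared parameter, or by sorting the coefficients and penalizing them by rank. We ask when the second construction is an instance of the first. For every dimension and every continuous sorted penalty with a proper prior, we give a necessary and sufficient condition. For SLOPE, the condition is that two Hankel matrices, built from the gaps between the weights, be positive semidefinite. The shared parameter is then a random penalty function driven by a Lévy process. For OSCAR, it is a LASSO penalty plus a Brownian motion. We show that the Benjamini–Hochberg weights satisfy the condition in every dimension and at every level. The standard SLOPE estimator is therefore exactly the posterior mode under a conditionally independent hierarchical prior. In high dimensions, no such hierarchy can have symmetric unimodal components. We give nearby weights that admit such components and retain the sharp minimax risk. Finally, every sorted $\ell_1$ norm is within a factor $e/(e-1)$ of a fully Bayes norm, and this constant is optimal.

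## 1 Introduction

### 1.1 Mixed versus Sorted

Suppose that we observe
$$y_i=\beta_{0i}+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\quad i=1,\dots,n, \tag{1}$$
where $\beta_0$ has at most $p_n=o(n)$ nonzero entries. The minimax squared error is $2p_n\log(n/p_n)(1+o(1))$ (Donoho et al., 1992). One would like to attain it, without knowing $p_n$, by an estimator
$$\widehat\beta=\arg\max_\beta\Big\{-\tfrac12\|y-\beta\|^2+Pen(\beta)\Big\}. \tag{2}$$
This is the posterior mode under the prior $\pi(\beta)\propto e^{Pen(\beta)}$.

Ročková and George (2016) pursued this goal through *Bayesian penalty mixing*, in which
$$\pi(\beta)=\int\prod_{i=1}^n\pi(\beta_i\mid\eta)\,\pi(d\eta). \tag{3}$$
We call a prior, and its penalty, *fully Bayes* if (3) holds almost everywhere for some jointly measurable family of probability densities $\pi(\cdot\mid\eta)$ and some probability measure $\pi(d\eta)$. As in their work, both may depend on $n$.

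Their examples are all mixtures of Laplace densities. By Hölder's inequality, such a penalty is convex in $(|\beta_1|,\dots,|\beta_n|)$. It is therefore concave in $\beta$ only when it is the plain LASSO.

A different route to adaptivity uses the *sorted penalties*
$$Pen(\beta)=-\sum_{k=1}^n\rho_k(|\beta|_{(k)}),\qquad |\beta|_{(1)}\ge\dots\ge|\beta|_{(n)}. \tag{4}$$
The main example is SLOPE (Bogdan et al., 2015), where $-Pen$ is the norm
$$J_\lambda(\beta)=\sum_{k=1}^n\lambda_k|\beta|_{(k)},\qquad \lambda_1\ge\dots\ge\lambda_n\ge0,\quad\lambda_1>0.$$
Linearly decreasing weights give OSCAR (Bondell and Reich, 2008), which Ročková and George cite as a contrast to their own approach. The Benjamini–Hochberg (BH) weights
$$\lambda_k=\Phi^{-1}\Big(1-\frac{qk}{2n}\Big),\qquad 0<q<1, \tag{5}$$
come from multiple testing. Nothing in these definitions suggests a latent parameter.

### 1.2 Bayesian Penalty Unmixing

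We pose the converse to penalty mixing: *which sorted penalties are fully Bayes?* Exchangeability does not settle this, because de Finetti's theorem fails for finite vectors. Our answer has three parts:

- A characterization of the fully Bayes penalties of the form (4), with an explicit hierarchy for SLOPE (Section 4).
- A proof that SLOPE with the weights (5) is fully Bayes for all $n$ and $q$ (Section 5).
- An account of what unimodal components can achieve, including the optimal approximation of an arbitrary SLOPE norm (Section 6).

The closest earlier work concerns the extendibility of exchangeable laws, surveyed by Mai (2020). Mai and Scherer (2009) and Mai et al. (2016) study *survival functions* that factor over order statistics, and represent them by nondecreasing processes with independent increments. We borrow their use of such processes. Here the *density* factors, so the process need not be monotone. This freedom is essential, since Theorem 3 places the BH weights outside the monotone class. In a discrete setting, van Erven and Szabó (2021) use Hankel matrices to decide which priors on model size are spike-and-slab mixtures. Their moment problem is the one in our Lemma 1.

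Sepehri (2016) studied the SLOPE prior and its posterior. Jiang et al. (2022) and Feser and Evangelou (2026) build hierarchies on top of it, in which the sorting remains. Hu and Lu (2022) show that the SLOPE proximal map is asymptotically separable. None of these papers makes the coordinates conditionally independent under the SLOPE prior itself.

Section 2 treats OSCAR by direct calculation, and Section 3 collects the tools for the general case. Sections 4–6 contain the main results, and Section 7 discusses what remains open.

Throughout, $n\ge2$ and $0^0=1$. We write $d_k=\lambda_k-\lambda_{k+1}$ for the gaps, $\Lambda_k=\lambda_1+\dots+\lambda_k$ with $\Lambda_0=0$, and $(\Delta^2a)_k=a_{k+2}-2a_{k+1}+a_k$. Products and exponentials of vectors are entrywise. With $|\beta|_{(n+1)}=0$, summation by parts gives
$$J_\lambda(\beta)=\sum_{k=1}^n\Lambda_k\big(|\beta|_{(k)}-|\beta|_{(k+1)}\big). \tag{6}$$

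## 2 Fully Bayes OSCAR

Normalizing constants can be ignored when verifying (3). Suppose that
$$w(\beta)=\int\prod_{i=1}^n g_\eta(\beta_i)\,M(d\eta),\qquad 0<\int w<\infty, \tag{7}$$
where $g\ge0$ is jointly measurable and $M$ is $\sigma$-finite. Put $Z(\eta)=\int g_\eta$. Tonelli's theorem gives $\int Z^n\,dM=\int w$. Hence $w/\int w$ satisfies (3) with
$$\pi(\cdot\mid\eta)=g_\eta/Z(\eta),\qquad \pi(d\eta)\propto Z(\eta)^nM(d\eta). \tag{8}$$

Now perturb the LASSO penalty by a standard Brownian motion $W$, setting $S(t)=bt+\sigma W(t)$. For $t_i=|\beta_i|$,
$$\log\mathsf E\,e^{-\sum_iS(t_i)}=-b\sum_it_i+\frac{\sigma^2}{2}\sum_{i,j}\min(t_i,t_j).$$
Take $b=a+\sigma^2(n-\tfrac12)$ with $a>0$, and use $\min(s,t)=s+t-\max(s,t)$. The right side becomes
$$-a\sum_i|\beta_i|-\sigma^2\sum_{i<j}\max(|\beta_i|,|\beta_j|),$$
which is the OSCAR penalty. By (8), OSCAR is fully Bayes, and its clustering parameter is the variance of the perturbation. This Gaussian calculation is familiar from the replica method in statistical physics.

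## 3 Moment Cones and a Two-Point Test

Let $\mathcal M_r\subset\mathbb R^{r+1}$ be the convex cone generated by the vectors $(u^kv^{r-k})_{k=0}^r$ with $u,v\ge0$. Up to scale, the generators form the compact curve $(\theta^k(1-\theta)^{r-k})_k$, $0\le\theta\le1$, in the hyperplane $\sum_k\binom rkz_k=1$. Thus $\mathcal M_r$ is closed. It is also closed under products. By the Cauchy–Schwarz inequality, its elements satisfy
$$z_k^2\le z_{k-1}z_{k+1}. \tag{9}$$
The following description is classical (Karlin and Studden, 1966).

**Lemma 1.** *The following are equivalent:*

*(a) $z\in\mathcal M_r$;*

*(b) $z_k=\int x^k\mu(dx)+\gamma\,\mathrm I(k=r)$ for some $\gamma\ge0$ and some finitely supported measure $\mu$ on $[0,\infty)$;*

*(c) the matrices $(z_{i+j})_{0\le i,j\le r/2}$ and $(z_{i+j+1})_{0\le i,j\le(r-1)/2}$ are positive semidefinite.*

*Proof.* Statement (b) restates (a), with $x=u/v$ and with $\gamma$ collecting the generators that have $v=0$. The dual cone of $\mathcal M_r$ consists of the polynomials of degree at most $r$ that are nonnegative on $[0,\infty)$. These are the sums of terms $A(x)^2$ and $xB(x)^2$ of degree at most $r$. Since $\mathcal M_r$ is closed, (a) is equivalent to (c). ∎

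The next lemma is a finite form of the usual description of infinitely divisible moment sequences (Berg et al., 1984).

**Lemma 2.** *(a) If $z\in\mathcal M_n$, then $\Delta^2z\in\mathcal M_{n-2}$. (b) If $a\in\mathbb R^{n+1}$ and $\Delta^2a\in\mathcal M_{n-2}$, then $e^a\in\mathcal M_n$.*

*Proof.* Part (a) follows from $\Delta^2(u^kv^{n-k})=(u-v)^2u^kv^{n-2-k}$.

For (b), write $(\Delta^2a)_k=\sum_jc_ju_j^kv_j^{n-2-k}$ as a finite sum with $c_j\ge0$. Suppose first that $u_j\ne v_j$ for all $j$. Then $a$ differs by an affine sequence from the vector $z\in\mathcal M_n$ given by
$$z_k=\sum_jc_j(u_j-v_j)^{-2}u_j^kv_j^{n-k}.$$
We have $e^z=\sum_{l\ge0}z^l/l!\in\mathcal M_n$, and the exponential of an affine sequence is a generator. Hence $e^a\in\mathcal M_n$. In general, perturb the $u_j$ while keeping $a_0$ and $a_1$ fixed, and use closedness. ∎

We now connect these cones with priors. Call a prior *extendible* if it equals $\mathsf E P^{\otimes n}$ for a random probability measure $P$ on $\mathbb R$. By de Finetti's theorem, this means that it is a marginal of an infinite exchangeable sequence. Every fully Bayes prior is extendible.

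**Lemma 3.** *(Two-Point Test) Let $\pi$ be a continuous extendible density and let $s<t$. Let $z_k$ be the value of $\pi$ at a point with $k$ coordinates equal to $t$ and the others equal to $s$. Then $z\in\mathcal M_n$.*

*Proof.* Put $U=P((t,t+\delta))/\delta$ and $V=P((s,s+\delta))/\delta$. The vector $(\mathsf E\,U^kV^{n-k})_k$ belongs to $\mathcal M_n$. Its entries are averages of $\pi$ over small cubes, so it tends to $z$ as $\delta\downarrow0$. ∎

**Lemma 4.** *Let $\pi$ be a continuous probability density. If $\pi$ is extendible, or is an $L^1$ limit of extendible densities, then it is fully Bayes.*

*Proof.* Suppose that $\mathsf EP_L^{\otimes n}\to\pi$ in $L^1$. The mean measures $\mathsf EP_L$ converge, and so are tight. Given $\epsilon>0$, choose compact sets $K_j$ with $\mathsf EP_L(K_j^c)\le\epsilon4^{-j}$ for all $L$. With probability at least $1-\epsilon$, we have $P_L(K_j^c)\le2^{-j}$ for all $j\ge1$. Thus the laws of the $P_L$ are tight. If $P$ is a subsequential limit, testing against products of bounded continuous functions gives $\pi=\mathsf EP^{\otimes n}$.

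It remains to show that such a $P$ has a density almost surely. Let $f_j(x)=2^jP(I_j(x))$, where $I_j(x)$ is the dyadic interval of length $2^{-j}$ containing $x$. For each integer $R\ge1$,
$$\mathsf E\int_{-R}^Rf_j(x)^n\,dx\le2R\max_{[-R,R]^n}\pi.$$
For fixed $P$, the sequence $(f_j)$ is a martingale under Lebesgue measure on $[-R,R)$. Hence $\int_{-R}^R f_j^n$ is nondecreasing in $j$, and it is almost surely bounded by monotone convergence. Since $n\ge2$, the martingale is uniformly integrable. Therefore $\limsup_jf_j$ is a jointly measurable density of $P$. ∎

## 4 Fully Bayes Sorted Penalties

Lemma 3 inspects a prior only at vectors with two distinct entries. For sorted penalties, this test turns out to be sufficient.

**Theorem 1.** *Let $\rho_1,\dots,\rho_n$ be continuous on $[0,\infty)$ with $\rho_k(0)=0$. Assume that $w=e^{Pen}$, with $Pen$ as in (4), is integrable. Put*
$$D(t)=\big(\rho_k(t)-\rho_{k+1}(t)\big)_{k=1}^{n-1}.$$
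*The following are equivalent:*

*(i) the prior is fully Bayes;*

*(ii) the prior is extendible;*

*(iii) $D(t)-D(s)\in\mathcal M_{n-2}$ whenever $0\le s<t$.*

*Proof.* Clearly (i) implies (ii). For $0\le s<t$, define
$$a_k^{s,t}=-\sum_{l\le k}\big[\rho_l(t)-\rho_l(s)\big],\qquad k=0,\dots,n,$$
so that $\Delta^2a^{s,t}=D(t)-D(s)$.

Assume (ii). Lemma 3 gives $\exp(a^{s,t})\in\mathcal M_n$. By (9), the vector $\delta=D(t)-D(s)$ has nonnegative entries.

Put $\tilde a_k=a_k^{s,t}-ka_1^{s,t}$. Then $e^{\tilde a}\in\mathcal M_n$, since we have only multiplied by a generator. Also $\tilde a_0=\tilde a_1=0$ and $\Delta^2\tilde a=\delta$, so $\|\tilde a\|_\infty\le n\|\delta\|_1$. When $\|\delta\|_1\le1$, Lemma 2(a) and Taylor's formula give
$$\mathcal M_{n-2}\ni\Delta^2e^{\tilde a}=\delta+O(\|\delta\|_1^2), \tag{10}$$
with a constant depending only on $n$.

Apply (10) to each cell of a fine partition of $[s,t]$, and add. The increments $\delta^{(j)}$ are nonnegative, so
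$$\sum_j\|\delta^{(j)}\|_1^2\le\|D(t)-D(s)\|_1\max_j\|\delta^{(j)}\|_1.$$
This tends to zero with the mesh. Since $\mathcal M_{n-2}$ is closed, (iii) follows.

Now assume (iii). Fix a grid $0=t_0<\dots<t_L=R$. Define $w_{R,L}(\beta)$ on $[-R,R]^n$ by rounding each $|\beta_i|$ down to the grid and evaluating $w$, and let it vanish elsewhere. With $N_j=\#\{i:|\beta_i|\ge t_j\}$, telescoping each $\rho_k$ gives
$$w_{R,L}(\beta)=\prod_{i=1}^n\mathrm I(|\beta_i|\le R)\ \prod_{j=1}^L\exp\big(a_{N_j}^{t_{j-1},t_j}\big). \tag{11}$$
By Lemma 2(b), the $j$th exponential is a finite sum of terms
$$u^{N_j}v^{n-N_j}=\prod_{i=1}^n\big[u\,\mathrm I(|\beta_i|\ge t_j)+v\,\mathrm I(|\beta_i|<t_j)\big],$$
where $u,v\ge0$ do not depend on $\beta$. Expanding (11) shows that $w_{R,L}$ has the form (7).

As the mesh tends to zero, $w_{R,L}\to w$ uniformly on $[-R,R]^n$. Letting $R\to\infty$ along a diagonal sequence gives convergence in $L^1$. Lemma 4 yields (i). ∎

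Formula (11) explains the result. Each level $t$ divides the coefficients into large and small, and contributes a two-group mixture of the spike-and-slab kind. A fully Bayes sorted prior is a continuous product of these mixtures.

**Corollary 1.** *The SLOPE penalty $-J_\lambda$ is fully Bayes if and only if $(d_1,\dots,d_{n-1})\in\mathcal M_{n-2}$. Equivalently, the matrices*
$$(d_{i+j-1})_{1\le i,j\le n/2}\qquad\text{and}\qquad(d_{i+j})_{1\le i,j\le(n-1)/2}$$
*are both positive semidefinite.*

*Remark 1.* Every SLOPE penalty passes this test when $n\le3$. For $n=4$, the condition is $d_2^2\le d_1d_3$. The sum of the $m$ largest magnitudes passes only for $m\in\{1,n-1,n\}$.

*Remark 2.* Subject to integrability, the same criterion governs $\rho_k=\lambda_k\rho$ for any continuous increasing $\rho$, and adding a continuous separable term $\sum_i\rho_0(|\beta_i|)$ changes nothing. Consider the sorted MC+ penalty $\rho_k'(t)=(\lambda_k-t)_+$ of Feng and Zhang (2019), with a LASSO term added to make it proper. For strictly decreasing weights and $n\ge4$, it is never fully Bayes. On $(\lambda_3,\lambda_2)$, the function $D_2$ increases while $D_3$ is constant, which violates (9).

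The necessity half extends to all norms.

**Corollary 2.** *Let $J$ be a norm such that $-J$ is fully Bayes, and let $\Lambda_k$ be its value at a vector of $k$ ones and $n-k$ zeros. Then $-\Delta^2\Lambda\in\mathcal M_{n-2}$.*

*Proof.* Lemma 3 gives $e^{-t\Lambda}\in\mathcal M_n$. Apply Lemma 2(a), divide by $t$, and let $t\downarrow0$. ∎

### 4.1 The Mixing Distribution

For SLOPE, the hierarchy can be written down. By Lemma 1, admissible gaps have the form
$$d_k=\sigma^2+\sum_j\mu_jx_j^{k-1}+\gamma\,\mathrm I(k=n-1), \tag{12}$$
with finitely many $\mu_j>0$ and $x_j\in[0,\infty)\setminus\{1\}$. Put
$$r_j=\frac{\mu_j}{(x_j-1)^2},\qquad b=\lambda_1+\frac{\sigma^2}2+\sum_jr_j(x_j-1).$$
Take a standard Brownian motion $W$ and Poisson processes $K_j$ of rates $r_j$, all independent, and define
$$g(t)=e^{-bt-\sigma W(t)}\prod_jx_j^{K_j(t)}. \tag{13}$$

**Lemma 5.** *For every $\beta$,*
$$\mathsf E\prod_{i=1}^n g(|\beta_i|)=\exp\big\{-J_\lambda(\beta)-\gamma|\beta|_{(n)}\big\}.$$

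*Proof.* We have $\mathsf E\,g(t)^k=e^{-t\psi_k}$, where
$$\psi_k=bk-\frac{\sigma^2k^2}{2}+\sum_jr_j(1-x_j^k). \tag{14}$$
Here $\psi_0=0$, $\psi_1=\lambda_1$, and $-(\Delta^2\psi)_{k-1}=d_k-\gamma\,\mathrm I(k=n-1)$. Hence $\psi_k=\Lambda_k+\gamma\,\mathrm I(k=n)$ for $k\le n$.

The multiplicative increment of $g$ over $(|\beta|_{(k+1)},|\beta|_{(k)}]$ enters the product with power $k$. These increments are independent and stationary, so the claim follows from (6). ∎

When $\gamma=0$, formula (8) gives the hierarchy. Draw $g$ from the law of (13) tilted by $(\int_0^\infty g)^n$, and then draw the $\beta_i$ independently with density proportional to $g(|\cdot|)$. When $\gamma>0$, multiply $g(t)$ by $\mathrm I(t\ge\tau)$ and integrate $\tau\ge0$ against $\delta_0+\gamma e^{\gamma\tau}d\tau$. This supplies the missing factor $e^{\gamma|\beta|_{(n)}}$. The calculation in Lemma 5 also underlies the moment formula for exponential functionals (Bertoin and Yor, 2005).

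*Remark 3.* The hierarchy shows how SLOPE borrows strength. Let $\gamma=0$ and $N(t)=\#\{i:|\beta_i|>t\}$. Conditioning on $\beta$ tilts the law of (13) by $\prod_ig(|\beta_i|)$. At level $t$, the process $-\log g$ then has drift $b-\sigma^2N(t)$ and jump rates $r_jx_j^{N(t)}$. It therefore learns only from the *number* of coefficients above $t$. The fully Bayes LASSO learns from $\sum_i|\beta_i|$, which is the obstacle to adaptation identified by Ročková and George.

## 5 The Benjamini–Hochberg Weights

For the weights (5), Corollary 1 asks for the positivity of arbitrarily large matrices of differences of normal quantiles. We obtain all of these inequalities from one analytic property.

A real function on $(0,1)$ is a *Pick function* if it continues analytically to the upper half-plane with nonnegative imaginary part. We use two standard facts (Donoghue, 1974). First, by Loewner's theorem these are the operator monotone functions, so the class is closed under pointwise limits. Second, each Pick function $Q$ satisfies
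$$Q'(u)=\alpha+\int_{\mathbb R\setminus(0,1)}\frac{\nu(dt)}{(t-u)^2} \tag{15}$$
for some $\alpha\ge0$ and some positive measure $\nu$. That inverse branches of polynomials can be Pick functions is known from Uchiyama (2003).

**Lemma 6.** *Let $Q$ be the quantile function of the $\chi_m$ distribution, for an integer $m\ge1$. Then $Q$ is a Pick function, and there is a positive measure $\omega$ on $\mathbb R$ with*
$$Q'(u)=\int e^{ru}\,\omega(dr),\qquad 0<u<1.$$

*Proof.* Consider the real polynomials
$$F_L(x)=C_L\int_0^xt^{m-1}\Big(1-\frac{t^2}{2L}\Big)^Ldt,\qquad F_L(\sqrt{2L})=1.$$
Let $Q_L$ be the inverse of $F_L$ on $(0,\sqrt{2L})$. The critical points of $F_L$ are among $0$ and $\pm\sqrt{2L}$, so its critical values are among $0$ and $\pm1$. None of them lies in the simply connected domain
$$\Omega=\mathbb C\setminus\big((-\infty,0]\cup[1,\infty)\big).$$
A polynomial is a covering map over the complement of its critical values. Hence $Q_L$ continues analytically to $\Omega$, with $F_L(Q_L(\zeta))=\zeta$.

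If $Q_L(\zeta)$ is real, then so is $\zeta$. Thus $\operatorname{Im}Q_L$ has constant sign on the upper half-plane. The sign is positive because $Q_L'>0$ on $(0,1)$. So $Q_L$ is a Pick function.

On $(0,\sqrt{2L})$ we have $(1-t^2/(2L))^L\le e^{-t^2/2}$. By dominated convergence, $F_L$ tends pointwise on $(0,\infty)$ to the $\chi_m$ distribution function. Therefore $Q_L\to Q$ pointwise, and $Q$ is a Pick function.

Finally, substitute $(t-u)^{-2}=\int_0^\infty re^{-r|t-u|}\,dr$ in (15). For each $t\notin(0,1)$, the integrand is a positive multiple of $e^{ru}$ or of $e^{-ru}$. The constant $\alpha$ gives an atom at $r=0$. ∎

**Theorem 2.** *For every $n\ge2$ and $0<q<1$, the SLOPE penalty with the weights (5) is fully Bayes. It has a representation (12)–(13) with $\gamma=0$ and all $x_j>0$.*

*Proof.* Let $Q$ be the $\chi_1$ quantile function and let $h=q/n$. Then $\lambda_k=Q(1-kh)$. For $1\le k\le n-1$, Lemma 6 gives
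$$d_k=\int_{1-(k+1)h}^{1-kh}Q'(u)\,du=\int(e^{-hr})^{k-1}\Big[\int_{1-2h}^{1-h}e^{ru}\,du\Big]\,\omega(dr).$$
Thus $d_k=\int x^{k-1}\mu(dx)$ for a finite measure $\mu$ on $(0,\infty)$. The mean of a finite-dimensional random vector lies in the convex hull of its range, so $\mu$ may be replaced by a finitely supported measure on $(0,\infty)$. Lemma 5 and (8) finish the proof. ∎

In model (1), SLOPE with the weights (5) has false discovery rate at most $q$ for every $\beta_0$ (Bogdan et al., 2015, Theorem 1.1). Its maximal risk is $2p_n\log(n/p_n)(1+o(1))$ whenever $1\le p_n=o(n)$ (Su and Candès, 2016, Theorem 1.1). Combining these results with Theorem 2 gives the following.

**Corollary 3.** *For each $n$ and $q$, there is a prior of the form (3), not depending on $p_n$, whose penalty is concave and whose posterior mode has false discovery rate at most $q$. For fixed $q$, these modes are asymptotically minimax, with the sharp constant, for every sequence $1\le p_n=o(n)$.*

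*Remark 4.* The construction in Section 4.1 uses only the magnitudes $|\beta_i|$, which may equally be Euclidean norms of blocks of size $m$. Lemma 6 therefore shows that group SLOPE with equal group sizes and $\chi_m$ quantile weights (Brzyski et al., 2019) is a mixture of priors with independent, identically distributed blocks. The same argument covers the weights $\sqrt{\log(2n/k)}$ of Bellec et al. (2018), because $-\sqrt{-\log u}$ is a Pick function.

## 6 Unimodal Components and the Risk of the Mode

The components (13) need not decrease with $|\beta_i|$. Call a penalty *unimodally fully Bayes* if (3) holds with every $\pi(\cdot\mid\eta)$ symmetric and nonincreasing on $(0,\infty)$. Part (a) below is the counterpart, for densities, of the criterion of Mai and Scherer (2009).

**Theorem 3.** *(a) The penalty $-J_\lambda$ is unimodally fully Bayes if and only if*
$$\lambda_k=\int_{[0,1]}x^{k-1}\mu(dx),\qquad k=1,\dots,n, \tag{16}$$
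*for a finite measure $\mu$.*

*(b) For each $0<q<1$, the BH weights violate (16) for all sufficiently large $n$.*

*(c) For every $n$ and $c>0$, condition (16) holds for*
$$\lambda_k=\sqrt{2\log(1+cn/k)}. \tag{17}$$

*Proof.* (a) Let $\mathcal H_r$ be the convex cone generated by $(x^k)_{k=0}^r$, $0\le x\le1$. It is closed, for the same reason as $\mathcal M_r$. With unimodal components and $s=0$, we have $U\le V$ in the proof of Lemma 3. Hence $e^{-t\Lambda}\in\mathcal H_n$. Since $x^{k-1}-x^k=(1-x)x^{k-1}$, the vector
$$t^{-1}\big(e^{-t\Lambda_{k-1}}-e^{-t\Lambda_k}\big)_{k=1}^n$$
lies in $\mathcal H_{n-1}$. Letting $t\downarrow0$ gives (16).

Conversely, take $\mu$ finitely supported. In (13), use $\sigma=0$, $b=\mu\{1\}$, and rates $r_j=\mu\{x_j\}/(1-x_j)$ at the atoms $x_j<1$. Then $g$ is nonincreasing, (14) gives $\psi_k=\Lambda_k$, and the proof of Lemma 5 applies.

(b) The function $\ell(u)=\Phi^{-1}(1-qu/2)$ is analytic on $(0,2/q)$ and negative on $(1/q,2/q)$. Suppose that (16) holds with measures $\mu_n$ for infinitely many $n$, and put
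$$\ell_n(\zeta)=\int_{(0,1]}x^{n\zeta-1}\mu_n(dx),\qquad\operatorname{Re}\zeta>1/n.$$
This function is analytic and satisfies $|\ell_n(\zeta)|\le\ell_n(\operatorname{Re}\zeta)$. On the real axis it is nonnegative and nonincreasing, and it equals $\ell$ at $k/n$ for $2\le k\le n$.

Thus $\ell_n\to\ell$ on $(0,1)$, and the $\ell_n$ are eventually uniformly bounded on each compact subset of the right half-plane. By Vitali's theorem, they converge there to an analytic function that is nonnegative on $(0,\infty)$. This limit must equal $\ell$ on all of $(0,2/q)$, a contradiction.

(c) The function $G(\zeta)=\sqrt{2\log(1+cn/\zeta)}$ is positive on $(0,\infty)$, is analytic off $(-\infty,0]$, and maps the upper half-plane into the lower one. Every such function is a Stieltjes function, and hence the Laplace transform of a positive measure $\omega$ on $[0,\infty)$ (Schilling et al., 2012, Chapters 2 and 7). So $\lambda_k=\int e^{-kr}\omega(dr)$, which is (16) with $x=e^{-r}$. ∎

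The weights (17) have the form of the fully Bayes Spike-and-Slab LASSO thresholds of Ročková and George, with the rank $k$ in place of the estimated sparsity. They also attain the minimax risk. We check this by the standard subgradient argument (Oymak and Hassibi, 2016; see also Su and Candès, 2016).

**Corollary 4.** *For the weights (17) with $c\ge2e^2$, the penalty $-J_\lambda$ is concave and unimodally fully Bayes. For all $1\le p\le n$, its mode satisfies*
$$\sup_{\|\beta_0\|_0\le p}\mathsf E_{\beta_0}\|\widehat\beta-\beta_0\|^2\le2p\log(n/p)+\big[8+2\log(1+c)\big]p.$$

*Proof.* Fix a set $T$ of $p$ indices containing the support of $\beta_0$. Define a vector $v$ on $T$ by assigning $\pm\lambda_1,\dots,\pm\lambda_p$ according to the ranks and signs of the $\beta_{0i}$, resolving ties and zeros in any fixed way. Off $T$, let $\xi_j$ be the $j$th largest $|\varepsilon_i|$, and let $v_i$ be the corresponding $\varepsilon_i$ clipped at $\pm\lambda_{p+j}$.

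By the rearrangement inequality, $v'\beta\le J_\lambda(\beta)$ for all $\beta$, with equality at $\beta_0$. So $v\in\partial J_\lambda(\beta_0)$, and $\beta_0$ solves (2) for the data $\beta_0+v$. Proximal maps are nonexpansive, which gives $\|\widehat\beta-\beta_0\|\le\|\varepsilon-v\|$. Hence
$$\mathsf E\|\widehat\beta-\beta_0\|^2\le p+\sum_{k\le p}\lambda_k^2+\sum_{j\le n-p}\mathsf E(\xi_j^2-\lambda_{p+j}^2)_+. \tag{18}$$
Since $p!\ge(p/e)^p$, the first sum is at most $2p\log\{e(1+c)n/p\}$.

A union bound gives $\mathsf P(\xi_j>t)\le(en/j)^je^{-jt^2/2}$. Also $\lambda_{p+j}^2\ge2\log\{e^2n/\max(p,j)\}$. With $X$ standard exponential, $\xi_j^2-\lambda_{p+j}^2$ is therefore stochastically smaller than
$$2X/j+2\log_+(p/j)-2.$$
In the last sum of (18), the terms with $j\le p$ total at most $\sum_{j\le p}\{2/j+2\log(p/j)\}\le4p$. The others total at most $\sum_{j\ge2}2e^{-j}/j<1$. ∎

### 6.1 Approximating an Arbitrary Sorted Norm

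A SLOPE norm that fails Corollary 1 is never far from one that passes. The constant below is familiar from the correlation gap of submodular functions (Agrawal et al., 2010). Corollary 2 lets us prove that it is optimal among all fully Bayes norms.

**Theorem 4.** *For every SLOPE norm $J_\lambda$, there is a SLOPE norm $\widetilde J$ such that $-\widetilde J$ is unimodally fully Bayes and*
$$J_\lambda\le\widetilde J\le\frac e{e-1}\,J_\lambda.$$
*No smaller constant works for all $n$ and $\lambda$, even if $\widetilde J$ may be any norm with $-\widetilde J$ fully Bayes.*

*Proof.* Put $d_n=\lambda_n$, so that $\Lambda_k=\sum_{m=1}^nd_m\min(k,m)$. The weights
$$\tilde\lambda_k=\frac e{e-1}\sum_{m=1}^nd_m(1-1/m)^{k-1}$$
satisfy (16). The first claim now follows from (6) and
$$(1-e^{-1})\min(k,m)\le m\big[1-(1-1/m)^k\big]\le\min(k,m).$$

Suppose that a constant $C$ always works. Fix $m\ge2$ and apply it, in each dimension $n\ge m$, to the sum of the $m$ largest magnitudes. In the notation of Corollary 2, we obtain sequences with
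$$\min(k,m)\le\Lambda_k^{(n)}\le C\min(k,m).$$
Along a subsequence, they converge pointwise to a sequence $(\Lambda_k)_{k\ge0}$. Put $d_k=-(\Delta^2\Lambda)_{k-1}$. By Corollary 2 and Lemma 1, the Hankel matrices $(d_{i+j-1})$ and $(d_{i+j})$ of every order are positive semidefinite. Stieltjes' theorem gives $d_k=\int_{[0,\infty)}x^{k-1}\mu(dx)$ for all $k\ge1$.

The sequence $\Lambda$ is concave and bounded, so its increments tend to zero and $\sum_kd_k=\Lambda_1<\infty$. Thus $\mu$ is carried by $[0,1)$. Let $\omega$ be the image of $(1-x)^{-2}\mu(dx)$ under $z=1-x$. Summing twice gives
$$\Lambda_k=\int_{(0,1]}\big[1-(1-z)^k\big]\,\omega(dz).$$
Taking $k=1$ shows that $\int z\,d\omega\le C$. Letting $k\to\infty$ shows that $\omega$ has mass at most $Cm$.

Let $A+Bz$ be the tangent at $z=1/m$ to the concave function $1-(1-z)^m$. Then $A,B\ge0$, and
$$m\le\Lambda_m\le ACm+BC=Cm\big[1-(1-1/m)^m\big].$$
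Letting $m\to\infty$ gives $C\ge e/(e-1)$. ∎

## 7 Discussion

Mixing and sorting overlap in a class that can be described exactly. It contains OSCAR and the standard SLOPE, and it excludes the sorted MC+ penalty. Penalty mixing can therefore deliver concavity, finite-sample control of the false discovery rate, and sharp adaptive risk together. To obtain these, the shared parameter is taken to be a whole penalty function, whose behavior at each level responds to the number of coefficients above that level.

Our risk statements concern the mode, and we make no claim about contraction of the full posterior. The mixing distribution depends on $n$, and we do not claim that it is unique. Two questions remain open. Corollary 2 gives only a necessary condition for a general symmetric norm, and a checkable criterion for that larger class would be valuable. Also, Remark 3 describes the latent penalty given $\beta$, while in model (1) the coordinates are independent given the penalty and the data. This suggests a two-block Gibbs sampler for Bayesian SLOPE, whose convergence rate we have not studied.
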